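# Convergence of Randomized Multiview Boosting: A Proof Without Second-Order Terms

Claude

*Autonomous unpublished manuscript*

**Abstract—** Randomized Boost.SH is a multiview boosting algorithm that lets a bandit rule pick one view in each round. Peng, Aved, Seetharaman, and Palaniappan showed that, if one view always supplies a weak classifier with edge at least $\eta$ and the bandit parameters are suitably tuned, the training error vanishes with high probability after a number of rounds logarithmic in the sample size. Their proof rests on the high-probability regret bound for Exp3.P. In this paper, we give a short, self-contained proof of their theorem, with the same algorithm, parameters, and constants. The bandit analysis is replaced by two applications of the inequality $e^x\le 1/(1-x)$, valid for $x<1$. No quadratic expansion, variance estimate, or union bound is needed. The same argument proves their convergence theorem for boosting with expert advice, when one expert always recommends the good view.

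**Index Terms—** Boosting, convergence, exponential weights, multiarmed bandits, multiview learning.

## I. INTRODUCTION

When examples are described by several views, a boosting algorithm can save work by training on only one view in each round. It must then discover a useful view while it is learning the classifier. The algorithm rBoost.SH of Peng *et al.* [1] does so with the bandit rule Exp3.P [2]. The main theorem of that paper [1, Th. 2] says that a single view satisfying the weak learning condition is enough to drive the training error to zero with high probability.

The boosting part of the known proof is brief. The difficulty lies in the regret bound that it quotes. The standard proofs of that bound expand an exponential to second order twice, once for the weights and once for the reward estimates, and must then control both quadratic terms.

We show that neither expansion is needed. The update exponentiates fractions whose denominator is a sampling probability. We bound each exponential by one plus a fraction with a slightly shifted denominator. Uniform exploration pays for a downward shift, and the bonus added to the rewards pays for an upward shift. In both cases, the denominator cancels on averaging.

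The contributions are as follows.

1. A complete proof of [1, Th. 2] is given that uses no lemma of [1] and no result from bandit theory.
2. The same steps are shown to prove [1, Th. 5], on the expert-advice variant eBoost.SH. An expert concentrated on the good view is still assumed, but the uniform expert required in [1] is not.

Section II reviews earlier proofs and the ideas that we borrow. Section III describes rBoost.SH, and Section IV states its convergence theorem. Section V treats eBoost.SH, and Section VI concludes. The proofs are in Appendixes A and B.

## II. RELATED WORK

The bound on the training error by a product of normalizers is due to Freund and Schapire [3] and Schapire and Singer [4]. Busa-Fekete and Kégl [5] combined it with the Exp3.P regret bound [2, Th. 6.3] to show that bandit-driven boosting converges. The proof in [1] follows their plan with a different reward. We keep the product bound and reprove it in a few lines.

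The simplest earlier route known to us replaces the analysis in [2] by that of Bubeck and Cesa-Bianchi [6, Lemma 3.1 and Th. 3.2], adapted to the parameters of rBoost.SH. Their concentration lemma uses $e^x\le 1+x+x^2$ and a second-moment estimate. Their weight analysis uses the same expansion, bounds the sum of squares by the largest cumulative reward estimate, and absorbs it into the main term. A union bound over the arms completes the argument. From [2] and [6] we retain the outline: compare one weight with the total weight, and apply Markov's inequality to an exponential moment. Our contribution is the pair of first-order estimates, (9) and (11), that replace the two second-order calculations.

Rational bounds on the exponential and the logarithm have been used for other bandit algorithms. The closest idea is implicit exploration, introduced by Kocák *et al.* [7]. Neu [8] showed that its shifted denominator yields concentration with no variance calculation, although his weight analysis keeps a quadratic term. Our estimate (11) is a counterpart of his argument for rewards. Audibert and Bubeck [9] obtain concentration from a logarithmic reward estimate. These methods change the estimator, so they do not cover rBoost.SH, where the shift can occur only in the analysis. The inequality $e^{-x}\le1/(1+x)$ also appears in the refined expected-regret analysis of Exp3 by Zhang *et al.* [10, Prop. A.4].

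## III. RANDOMIZED BOOST.SH

Let $(x_1,y_1),\dots,(x_n,y_n)$ be training examples with labels $y_i\in\{-1,+1\}$, each described by $M$ views. Given a view and a distribution $w$ on the examples, the base learner returns a classifier $h$ that uses this view and takes values in $[-1,1]$. Its *edge* is $\sum_i w_iy_ih(x_i)$. For $0<\eta\le1$, we call a view *$\eta$-good* if the returned classifier has edge at least $\eta$ for every $w$. Logarithms are natural.

Algorithm 1 is [1, Algorithm 3]. We have named three expressions in its update $a$, $\beta$, and $c_{t,k}$. We have also rescaled the common initial view weight to one, which changes no sampling probability.

> **Algorithm 1** rBoost.SH
>
> **Input:** $T$, $\sigma>0$, $\gamma\in(0,1]$, and the training examples.
>
> 1) Set $a=\gamma/(3M)$, $\beta=\sigma/\sqrt{MT}$, $w_{1,i}=1/n$, and $p_{1,k}=1$.
>
> 2) For $t=1,\dots,T$:
>
> a) With $P_t=\sum_kp_{t,k}$, draw a view $j_t$ from
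> $$q_{t,k}=(1-\gamma)\frac{p_{t,k}}{P_t}+\frac{\gamma}{M}.$$
>
> b) Train $h_t$ on view $j_t$ with distribution $w_t$. Let $\theta_t$ be its edge, and let the reward be $r_t=1-\sqrt{1-\theta_t^2}$.
>
> c) For every view $k$, set
> $$c_{t,k}=r_t\mathbf 1\{j_t=k\}+\beta,\qquad p_{t+1,k}=p_{t,k}\,e^{a c_{t,k}/q_{t,k}}.$$
>
> d) Set $\alpha_t=\frac12\log\frac{1+\theta_t}{1-\theta_t}$ and $w_{t+1,i}=w_{t,i}e^{-\alpha_ty_ih_t(x_i)}/Z_t$, where $Z_t$ makes the weights sum to one.
>
> **Output:** $H=\operatorname{sign}\big(\sum_t\alpha_th_t\big)$.

Let $\varepsilon$ be the training error of $H$, with ties counted as errors. If $|\theta_t|=1$, then $h_t$ or $-h_t$ is correct on every example and receives an infinite vote, so the run has $\varepsilon=0$. To keep all variables defined, we let such a run continue with $w_{t+1}=w_t$.

Throughout, we write
$$R=\sum_{t=1}^Tr_t,\qquad \rho=\frac{\eta^2}{2}\le\frac12 .$$
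Since $\sqrt{1-\theta^2}\le1-\theta^2/2$, an $\eta$-good view $j^+$ satisfies
$$r_t\ge\rho\quad\text{whenever } j_t=j^+. \tag{1}$$

## IV. CONVERGENCE ANALYSIS OF rBOOST.SH

This section states the main result. Its last sentence is [1, Th. 2].

**Theorem 1:** Let $M\ge2$ and $0<\delta<1$, and suppose that some view $j^+$ is $\eta$-good. Run rBoost.SH for $T$ rounds with
$$\gamma=\min\left\{\frac35,\;2\sqrt{\frac{3M\log M}{5T}}\right\},\qquad \sigma=2\sqrt{\log\frac{MT}{\delta}}. \tag{2}$$
Then $\varepsilon=0$ with probability at least $1-\delta$, provided that
$$\frac{\eta^2T}{2}\ge\log n+6\sqrt{MT\log\frac{MT}{\delta}}. \tag{3}$$
In particular, with $C=\sqrt{32M}+\sqrt{27M\log M}+16$, the conclusion holds whenever
$$T\ge\max\left\{\log^2\frac M\delta,\;\left(\frac{4C}{\eta^2}\right)^4,\;\frac{4\log n}{\eta^2}\right\}. \tag{4}$$

Appendix A contains the proof. Its one tool is the inequality
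$$e^{z/q}\le1+\frac{z}{q-z}\qquad(q>0,\ z<q), \tag{5}$$
obtained by taking reciprocals in $e^{-z/q}\ge1-z/q>0$. We apply it to the score of the good view,
$$G=\sum_{t=1}^T\frac{c_{t,j^+}}{q_{t,j^+}}. \tag{6}$$
With $z>0$, it shows that $G$ cannot be much larger than the collected reward $R$. With $z<0$, it shows that $G$ is unlikely to be much smaller than $\rho T$. A training error, however, is possible only if $R\le\log n$.

Condition (3) is met by some $T=O\big(\eta^{-2}\log n+M\eta^{-4}\log(M/(\eta\delta))\big)$, whereas (4) grows as $\eta^{-8}$. This better order can also be extracted from the regret bound of [2], so the gain claimed here is in the proof. The restriction $M\ge2$ is implicit in [1], since (2) must give $\gamma>0$. With a single view, every round earns at least $\rho$, and (8) below gives zero error under (4) with certainty.

## V. CONVERGENCE ANALYSIS OF eBOOST.SH

The algorithm eBoost.SH [1, Algorithm 5] keeps weights on $N$ experts instead of on the views. Before the draw in round $t$, expert $i$ announces a distribution $\pi_t^i$ over the views. Set $a=\gamma/M$, $u_{1,i}=1$, and $U_t=\sum_iu_{t,i}$. Steps 2a and 2c of Algorithm 1 are replaced by
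$$q_{t,k}=(1-\gamma)\sum_{i=1}^N\frac{u_{t,i}\pi_t^i(k)}{U_t}+a,\qquad u_{t+1,i}=u_{t,i}\,e^{a\pi_t^i(j_t)r_t/q_{t,j_t}}. \tag{7}$$

**Theorem 2:** Let $0<\delta<1$. Suppose that some view $j^+$ is $\eta$-good and that some expert always puts all its mass on $j^+$. Let $b=(e-1)/2$ and $C'=4.62\,(M\log(N/\delta))^{1/3}$. Run eBoost.SH with
$$T\ge\max\left\{\left(\frac{4C'}{\eta^2}\right)^3,\;\frac{4\log n}{\eta^2}\right\},\qquad \gamma=\min\left\{1,\left(\frac{M\log(N/\delta)}{b^2g}\right)^{1/3}\right\},$$
where $g$ is any fixed number in $[\eta^2T/2,\,T]$. Then $\varepsilon=0$ with probability at least $1-\delta$.

The symbol $g$ is not defined in the statement of [1, Th. 5]. It plays the role of the upper bound on the best expert's total reward in [1, Th. 4], which the convergence proof there takes to be $T$. Every valid smaller bound is at least $\eta^2T/2$ and is therefore covered as well. The proof of Theorem 2, in Appendix B, takes the place of Appendixes B–D of [1].

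## VI. CONCLUSION

We have given direct proofs of both convergence theorems of [1], under their original assumptions and with their original constants. One elementary inequality, used with both signs, controls the growth of the weights and the lower tail of the good view's score. The argument follows a single view and involves only rewards that the algorithm actually collects.

## APPENDIX A
## PROOF OF THEOREM 1

Assume (3), and put $D=\sqrt{MT\log(MT/\delta)}$. Then $D\le T/12$, so $\beta=2D/(MT)\le1$ and $0<c_{t,k}\le2$. The second entry of the minimum in (2) is at most $2D/T\le1/6$. Hence $\gamma$ equals that entry, and $\gamma T\le2D$.

*1) An error limits the reward.* By convexity, $e^{-\alpha v}\le\cosh\alpha-v\sinh\alpha$ for $|v|\le1$. Since $\tanh\alpha_t=\theta_t$,
$$Z_t\le\cosh\alpha_t-\theta_t\sinh\alpha_t=1-r_t\le e^{-r_t}.$$
If $H$ errs on example $i$, then $1\ge w_{T+1,i}\ge 1/(n\prod_tZ_t)\ge e^R/n$. Thus
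$$\varepsilon>0\quad\Longrightarrow\quad R\le\log n. \tag{8}$$

*2) The reward limits the score.* Since $ac_{t,k}\le\gamma/M$, we have $q_{t,k}-ac_{t,k}\ge(1-\gamma)p_{t,k}/P_t>0$. Therefore (5), with $z=ac_{t,k}$, gives
$$p_{t+1,k}\le p_{t,k}+\frac{a\,c_{t,k}}{1-\gamma}\,P_t. \tag{9}$$
Summing over $k$ and using $1+x\le e^x$ yields $P_{t+1}\le P_t\,e^{a(r_t+M\beta)/(1-\gamma)}$. Hence
$$e^{aG}=p_{T+1,j^+}\le P_{T+1}\le Me^{a(R+M\beta T)/(1-\gamma)},$$
and so, on every run,
$$R\ge(1-\gamma)G-M\beta T-\frac{\log M}{a}. \tag{10}$$

*3) The score is large with high probability.* Write $c=c_{t,j^+}$ and $q=q_{t,j^+}$, and let $\mathbb E_t$ denote expectation given everything before the draw of $j_t$. By (1) and $\rho\le1/2$,
$$\mathbb E_t\,c\ge\rho q+\beta\ge\rho\,(q+2\beta).$$
Since $c\le2$, inequality (5), with $z=-\beta c$, gives
$$\mathbb E_t\,e^{-\beta c/q}\le1-\frac{\beta\,\mathbb E_t\,c}{q+2\beta}\le1-\beta\rho. \tag{11}$$
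Conditioning on the rounds in turn, we get $\mathbb E\,e^{-\beta G}\le e^{-\beta\rho T}$. By Markov's inequality, with probability at least $1-\delta$,
$$G>\rho T-\frac{\log(1/\delta)}{\beta}. \tag{12}$$

*4) Substituting the parameters.* When (12) holds, (10) gives
$$R>\rho T-\left(\gamma\rho T+\frac{\log(1/\delta)}{\beta}+M\beta T+\frac{\log M}{a}\right).$$
By (2), $(\log M)/a=5\gamma T/4$. The four terms in parentheses are thus at most $D$, $D/2$, $2D$, and $5D/2$, respectively. Hence $R>\rho T-6D\ge\log n$, and (8) forces $\varepsilon=0$.

It remains to check that (4) implies (3). Under (4), $\log(MT/\delta)=\log(M/\delta)+\log T\le2\sqrt T$. Since $8<27\log M$,
$$6D\le\big(\sqrt{32M}+\sqrt{8M}\big)T^{3/4}\le CT^{3/4}\le\frac{\eta^2T}{4}.$$
Adding $\log n\le\eta^2T/4$ gives (3). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $\ell=\log(N/\delta)$ and $s=(M\ell/T)^{1/3}$. The condition on $T$ gives $s\le\rho/9$ and $\log n\le\rho T/2$. Since $\rho\le b\le1$, we have $\rho^3T\le b^2g\le T$, and therefore $s\le\gamma\le s/\rho\le1/9$. With $a=\gamma/M$, it follows that
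$$a\rho T\ge\frac{s\rho T}{M}=\frac{\rho\ell}{s^2}\ge\frac{81\ell}{\rho}\ge16\ell. \tag{13}$$
Let $c_t=r_t\mathbf 1\{j_t=j^+\}$, and now set $G=\sum_tc_t/q_{t,j^+}$. The expert concentrated on $j^+$ has final weight $e^{aG}$.

*1) An error limits the score.* Let $m=\sum_iu_{t,i}\pi_t^i(j_t)/U_t$, so that $q_{t,j_t}=(1-\gamma)m+a$. If $m>0$, then (7) and (5), with $z=a\pi_t^i(j_t)r_t\le a$, give
$$U_{t+1}\le\sum_iu_{t,i}\left(1+\frac{a\pi_t^i(j_t)r_t}{(1-\gamma)m}\right)=U_t\left(1+\frac{ar_t}{1-\gamma}\right)\le U_te^{9ar_t/8}.$$
If $m=0$, no weight changes, and the final bound still holds. Hence $aG\le\log N+9aR/8$. The implication (8) does not depend on how views are drawn, so
$$\varepsilon>0\quad\Longrightarrow\quad aG\le\log N+\frac{9}{16}a\rho T. \tag{14}$$

*2) So small a score is unlikely.* Write $q=q_{t,j^+}$. Then $ac_t\le a\le q$, and $\mathbb E_t\,c_t\ge\rho q$ by (1). Inequality (5), with $z=-ac_t/3$, gives
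$$\mathbb E_t\,e^{-ac_t/(3q)}\le1-\frac{a\,\mathbb E_t\,c_t}{4q}\le1-\frac{a\rho}{4}.$$
Thus $\mathbb E\,e^{-aG/3}\le e^{-a\rho T/4}$. By (14), Markov's inequality, and (13),
$$\mathbb P(\varepsilon>0)\le N^{1/3}e^{3a\rho T/16-a\rho T/4}=N^{1/3}e^{-a\rho T/16}\le Ne^{-\ell}=\delta.$$
∎
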